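\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\rank}{\operatorname{rank}}

\makeatletter
\renewcommand{\section}{\@startsection{section}{1}{0mm}%
{-\baselineskip}{\baselineskip}{\normalfont\scshape\centering}}
\renewcommand{\subsection}{\@startsection{subsection}{2}{0mm}%
{-\baselineskip}{\baselineskip}{\normalfont\itshape\centering}}
\makeatother

\begin{document}

\begin{center}
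{\LARGE How Far Can the Trees of a Mixture Be\\[4pt] from the Tree It Mimics?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4in}

{\bfseries Abstract--}
A mixture of substitution processes can produce exactly the site pattern distribution of a single process on a tree along which none of the sites evolved. Allman, Rhodes and Sullivant showed that for $\kappa$-state models this cannot happen if there are fewer than $\kappa$ classes and all of them share one topology. Their theorem needs no assumption of generic parameters, but it does not cover larger mixtures, or mixtures whose classes evolve on different trees.

We remove both restrictions. If $r$ classes on $t$ distinct binary topologies mimic an unmixed model on a binary tree $T$, then one of these topologies is within $C(\lfloor\log_\kappa r\rfloor+\log_2 t)$ tree bisection and reconnection moves of $T$, where $C$ is an absolute constant. This holds at all parameter values and for any number of taxa. Apart from the value of $C$, it is best possible for every $\kappa$, $r$ and $t$. We also show that $\lfloor\kappa/2\rfloor+6$ classes on different trees can mimic a split that none of them has, so the threshold $\kappa$ itself does not carry over to multitree mixtures.

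\newpage

Sites in a long alignment need not share a history. Their substitution processes may differ, and after recombination, lateral transfer or incomplete lineage sorting their trees may differ too. Such data are described by a mixture model, in which each site belongs to one of several unobserved classes. Suppose that an unmixed model on some tree nevertheless fits the data perfectly. What does this tree say about the trees on which the sites evolved?

It need not be any of them. \citet{MS07} and \citet{SV07} found 2-class mixtures on one tree that `mimic' a 2-state model on another. On the positive side, the main theorem of \citet{ARS12} states that a mixture of at most $\kappa-1$ classes of a $\kappa$-state model, all on a tree $T_1$, cannot mimic an unmixed model with positive internal edge lengths on a tree $T$ unless $T_1$ refines $T$.

Here we extend that theorem to any number of classes and to \emph{multitree} mixtures, in which every class may have its own topology. No relationship among the topologies is assumed. We show that the number of classes needed for mimicking grows exponentially with the rearrangement distance from the mimicked tree to the nearest tree of the mixture. We then give examples showing that our bound has the right order of magnitude, and that mixing topologies allows mimicking with fewer classes than a single topology does.

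\subsection*{Earlier results on multitree mixtures}

Most of what is known about mixtures of general substitution processes concerns generic parameters. \citet{AR06} proved generic identifiability of the tree in small single-tree mixtures, and \citet{APRS11} treated 2-tree mixtures of group-based models. \citet{RS12} allowed exponentially many classes, provided that the trees share some substructure, and \citet{KS25} carried this over to further models. These theorems leave aside an exceptional set of parameters, and that set is where mimicking of an unmixed model takes place.

Results valid at all parameter values have relied on special features of a model. For the 2-state symmetric model, \citet{MMS08} determined the pairs of trees for which a 2-class single-tree mixture can mimic. For the Jukes--Cantor and Kimura 2-parameter models, \citet[Theorem 3]{ARS12} used linear tests to restrict the trees of a mimicking multitree mixture of any size. Such tests do not exist for the general model \citep{SV07}. Under the Jukes--Cantor model, \citet{BHIM26} distinguish trees from networks, whose distributions are mixtures with parameters shared among the classes.

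\subsection*{Flattenings and distances between trees}

Like \citet{ARS12}, we compare ranks of flattenings of the site pattern distribution. On a binary tree such a rank is determined by the parsimony score of a two-state character \citep{CFS11,SFB21}. To rule out a single competing topology it is therefore enough to find one character that scores much lower on it than on $T$. Differences of this kind define the maximum parsimony distance of \citet{FK16}, whose two-state version was shown by \citet{Deen22} to be within a logarithmic factor of the rearrangement distance we use.

For a multitree mixture this is not enough, since one character must work against all the trees at once, and a character that scores low on one may score very high on another. Our main technical result is a random character, whose distribution depends only on $T$, that works against any given tree except with probability exponentially small in its distance from $T$.

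Several ingredients are borrowed. Conflicting quartets with disjoint legs were introduced by \citet{Deen22}, and averaging over the plane embeddings of a tree appears in \citet{SS04}. Bounding the number of terms in a sum through a random flattening is a standard method in algebraic complexity \citep{Raz09}. It has been applied to sums of branching programs \citep{CKSS24} and to sums of tree tensor networks \citep{FullRank26}. Those arguments concern specially constructed hard tensors. Here the tree and its parameters are arbitrary, and the competing trees may differ from it by far fewer moves than there are taxa.

\section*{Phylogenetic Mixture Models}

All trees are unrooted, have no vertices of degree 2, and have their leaves labeled by a set $X$ of $n\ge4$ taxa. A tree is \emph{binary} if its internal vertices have degree 3. We write $T|_Y$ for the tree induced on $Y\subseteq X$. A tree \emph{displays} the quartet $ab|a'b'$ if the path from $a$ to $b$ shares no vertex with the path from $a'$ to $b'$.

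We work with the \emph{general continuous-time model} of \citet{ARS12}, on $\kappa\ge2$ states. The edges of $T$ may be subdivided finitely often, and some node is chosen as a root and given a strictly positive state distribution. Each resulting edge has its own irreducible rate matrix $Q$ and length $\ell\ge0$, and so has transition matrix $\exp(Q\ell)$. This matrix is the identity if $\ell=0$, and is nonsingular with positive entries otherwise. The site pattern distributions obtained in this way form the set $\calm_T$. Those for which all internal edges have positive length form $\calm_T^+$.

For a multiset of trees $\calt=\{T_1,\dots,T_r\}$, the mixture model $\calm_\calt$ consists of the convex combinations $s_1p_1+\dots+s_rp_r$ with $p_i\in\calm_{T_i}$. We say that $\calt$ \emph{mimics} $T$ if $\calm_\calt\cap\calm_T^+\ne\emptyset$. A single common distribution is enough, so a theorem ruling out mimicking has no exceptional parameters.

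A \emph{tree bisection and reconnection} (TBR) move on a binary tree deletes an edge and joins the two resulting subtrees by a new edge, attached anywhere on each of them so as to give a binary tree again. A nearest neighbor interchange (NNI) is a special case. The least number of TBR moves leading from $T$ to $T'$ is denoted by $d(T,T')$.

\section*{Results}

\subsection*{Multitree Mixture Models}

Our main result is the following. All proofs are given in the Appendix.

\begin{thm}\label{thm:main}
Consider the $\kappa$-state general continuous-time model, and let $C=15000$. Let $T$ be a binary tree, and let $\calt=\{T_1,\dots,T_r\}$ be a multiset of binary trees containing $t$ distinct topologies. If $\calt$ mimics $T$, then
\begin{equation}\label{eq:radius}
\min_i d(T,T_i)\ \le\ C\bigl(\lfloor\log_\kappa r\rfloor+\log_2t\bigr),
\end{equation}
and
\begin{equation}\label{eq:sum}
\sum_{i=1}^r2^{-d(T,T_i)/C}\ \ge\ 1 .
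\end{equation}
\end{thm}

By \eqref{eq:sum}, trees that are all at least $d$ moves from $T$ can mimic it only with at least $2^{d/C}$ classes, however the trees and their numerical parameters are chosen. Neither inequality involves the number of taxa or any bound on edge lengths.

The proof uses only the vanishing of certain minors on the mixture. The theorem therefore remains true if the classes are allowed arbitrary Markov matrices, including singular ones, and if $\calm_\calt$ is replaced by its closure. When either inequality fails, each distribution in $\calm_T^+$ is at positive distance from the whole mixture model.

Trees with polytomies are covered as follows.

\begin{cor}\label{cor:poly}
Suppose $\calt$ mimics $T$, where the trees need not be binary. Let $Y$ be a set of at least four taxa for which $T|_Y$ is binary. Then \eqref{eq:radius} and \eqref{eq:sum} hold with $T|_Y$ in place of $T$, and with any binary refinements of the $T_i|_Y$ in place of the $T_i$, provided equal trees are refined in the same way.
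\end{cor}

Theorem 1 of \citet{ARS12} is the case $t=1$, $r<\kappa$, in which the right side of \eqref{eq:radius} is zero. Indeed, if $T_1$ does not refine $T$, then $T$ displays a quartet that $T_1$ does not. On its four taxa, $T_1$ has a binary refinement at distance 1 from $T$, so mimicking is impossible.

The mimicked model may also be a mixture, if its parameters are generic. No such assumption is placed on the mixture that does the mimicking.

\begin{cor}\label{cor:generic}
Let $\cals$ and $\calt$ be multisets of binary trees, with $r$ and $t$ defined for $\calt$ as above. A distribution arising from generic parameters on $\cals$ lies in $\calm_\calt$ only if \eqref{eq:radius} and \eqref{eq:sum} hold for every $T\in\cals$.
\end{cor}

\subsection*{Optimality of the Bound}

Inequality \eqref{eq:radius} counts classes with a logarithm to base $\kappa$, but topologies with a logarithm to base 2. Both terms are needed.

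\begin{thm}\label{thm:sharp}
Let $\kappa\ge2$, and let $g,h\ge0$ be integers, not both zero. There are a binary tree $T$ on $5(g+h)$ taxa and $2^h$ distinct binary trees, each at TBR distance exactly $g+h$ from $T$, such that a mixture with $\kappa^g$ classes on each of these trees mimics $T$.
\end{thm}

For $r\ge t\ge1$, let $\Delta(\kappa,r,t)$ be the largest value of $\min_i d(T,T_i)$ among all mixtures with at most $r$ classes, on at most $t$ binary topologies, that mimic a binary tree $T$. Taking $h=0$ or $g=0$ in Theorem~\ref{thm:sharp} shows that $\Delta(\kappa,r,t)$ is at least $\lfloor\log_\kappa r\rfloor$ and at least $\lfloor\log_2t\rfloor\ge\frac12\log_2t$. Together with Theorem~\ref{thm:main}, this gives
$$
\tfrac13\bigl(\lfloor\log_\kappa r\rfloor+\log_2t\bigr)\ \le\ \Delta(\kappa,r,t)\ \le\ C\bigl(\lfloor\log_\kappa r\rfloor+\log_2t\bigr).
$$
The question in our title is thus answered up to an absolute constant factor.

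The examples repeat two local constructions at separate places in a tree. The one responsible for $h$ is an explicit $\kappa$-state version of Theorem 4 of \citet{ARS12}. As in that theorem, the classes have some internal edges of length zero, which $\calm_\calt$ permits.

\subsection*{Splits Present in No Class}

One might hope for a different extension of the single-tree theorem, namely that with fewer than $\kappa$ classes every split of the mimicked tree must occur in at least one of them. For large state spaces this fails already on four taxa.

\begin{thm}\label{thm:split}
For every $\kappa\ge2$, the quartet tree $12|34$ is mimicked by a mixture of $\lfloor\kappa/2\rfloor+6$ classes, of which one is on $13|24$, one is on $14|23$, and the rest are on the star tree.
\end{thm}

This number of classes is less than $\kappa$ once $\kappa\ge13$. For proteins, 19 classes on one wrong quartet tree cannot mimic $12|34$, but 16 classes using both wrong trees can.

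\section*{Conclusion}

When an unmixed model on a binary tree exactly fits a distribution produced by a mixture, that tree need not be the history of any site, and it may have splits that no site has. It cannot, however, be far from all of the true histories. Its distance to the nearest of them is at most logarithmic in the number of classes, whatever the parameter values, and this order of growth is attained.

The constant in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. Outside the case $t=1$, $r<\kappa$, inequality \eqref{eq:radius} is numerically informative only for very large trees. For a specific collection of small trees it is better to apply inequality \eqref{eq:rank} of the Appendix directly. Our results also concern exact distributions, and do not say how many sites are needed to detect a poor fit.

It remains open how few classes can mimic a split that none of them has. In particular, we do not know whether three classes can do so for DNA.

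\section*{Appendix: Mathematical Arguments}

We begin by reducing Theorem~\ref{thm:main} to a statement about paths in trees.

\begin{defn}
Let $A,B\subseteq X$ be disjoint. The \emph{flattening} $\Flat_{A|B}(p)$ of a distribution $p$ is its marginal on $A\cup B$, arranged as a matrix with rows indexed by the states on $A$ and columns by the states on $B$. By $\nu_T(A,B)$ we denote the largest number of vertex-disjoint paths in $T$ from $A$ to $B$.
\end{defn}

We use Theorem 1 of \citet{SFB21}; see also \citet{CFS11}. It states that if $p$ arises on $T$ from a positive root distribution and nonsingular transition matrices with positive entries, then $\Flat_{A|B}(p)$ has rank $\kappa^{\nu_T(A,B)}$.

\begin{lemma}\label{lem:rank}
If $p\in\calm_T$, then $\rank\Flat_{A|B}(p)\le\kappa^{\nu_T(A,B)}$, with equality if $p\in\calm_T^+$. Consequently, if $\{T_1,\dots,T_r\}$ mimics $T$, then for all disjoint $A,B\subseteq X$,
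\begin{equation}\label{eq:rank}
\kappa^{\nu_T(A,B)}\le\sum_{i=1}^r\kappa^{\nu_{T_i}(A,B)}.
\end{equation}
\end{lemma}

\begin{proof}
The state distribution at every node is positive. We may therefore move the root to an internal vertex of $T$ by Bayes' rule, and then suppress the nodes of degree 2. The resulting transition matrices are nonsingular, and if $p\in\calm_T^+$ those on internal edges are positive.

Minors of the flattening are polynomials in the root distribution and the transition matrices. Those of size $\kappa^{\nu_T(A,B)}+1$ vanish on an open set of parameters by the cited theorem, and hence for all parameters.

If $p\in\calm_T^+$, multiply each pendant transition matrix on the right by a fixed nonsingular positive Markov matrix. This multiplies the flattening on both sides by invertible matrices, and it makes the cited theorem applicable. Equality follows. Inequality \eqref{eq:rank} is then the subadditivity of rank.
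\end{proof}

Next we find many separate witnesses to the difference between two binary trees $T$ and $T'$. A \emph{conflict} is a quartet $ab|a'b'$ displayed by $T$ but not by $T'$. Its \emph{legs} are the paths in $T$ from $a$ to $b$ and from $a'$ to $b'$. Let $\mu(T,T')$ be the largest size of a set of conflicts all of whose legs are pairwise vertex-disjoint.

Two known results are needed. An \emph{agreement forest} is a partition of $X$ into blocks $X_j$ such that $T|_{X_j}=T'|_{X_j}$ for all $j$, and such that the subtrees spanned by the blocks are vertex-disjoint in each of the two trees. The least possible number of blocks is $d(T,T')+1$ \citep{AS01}. Second, consider a family of vertex sets in a tree, each the union of two connected sets. If the family has at most $\mu$ pairwise disjoint members, then some set of at most $3\mu$ vertices meets every member \citep{Berger05}. (The earlier bound $8\mu$ of \citet{Alon02} would serve equally well, with $C=40000$.)

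The link between agreement forests and legs used in the next proof is that of \citet{WKLS22} and \citet{Deen22}.

\begin{lemma}\label{lem:conflicts}
For binary trees, $\mu(T,T')\le d(T,T')\le6\mu(T,T')$.
\end{lemma}

\begin{proof}
Write $\mu$ and $d$ for these quantities. Take an agreement forest with $d+1$ blocks, and $d$ edges of $T$ whose removal separates the blocks. If $T$ displays $ab|a'b'$ and both paths avoid these edges, then $a,b$ lie in one block and so do $a',b'$. Whether or not the two blocks coincide, $T'$ then displays the quartet. So every conflict has a leg using one of the $d$ edges, and $\mu\le d$.

By Berger's theorem, some set $Z$ of at most $3\mu$ vertices of $T$ meets a leg of every conflict. Partition $X$ according to the components of $T-Z$, with each leaf in $Z$ forming its own block. There are at most $2|Z|+1$ blocks, and they span disjoint subtrees of $T$. No block contains a conflict, so the two trees agree on each block. If the subtrees of $T'$ spanned by two blocks met, then the path in $T'$ between some $a,b$ in the first would meet the path between some $a',b'$ in the second. Then $ab|a'b'$ would be a conflict with legs avoiding $Z$. Thus the partition is an agreement forest, and $d\le2|Z|\le6\mu$.
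\end{proof}

Fix $\mu=\mu(T,T')$ conflicts with disjoint legs, and let $\calp$ be the set of the $2\mu$ pairs of taxa joined by these legs. The pairs in $\calp$ have disjoint paths in $T$. In $T'$, the two pairs of each conflict have intersecting paths.

\begin{defn}
For a set $R$ of vertices of $T'$, let $\partial R$ be the set of edges with exactly one end in $R$, and let $\calp(R)$ be the set of pairs in $\calp$ with exactly one taxon in $R$. A \emph{segment} is a nonempty connected set $R$ with $|\partial R|\le2$. It is \emph{overloaded} if $|\calp(R)|>|\partial R|$.
\end{defn}

The whole tree is not overloaded, so an overloaded segment has $|\partial R|\in\{1,2\}$.

\begin{lemma}\label{lem:segments}
There are at least $\mu/5$ pairwise disjoint overloaded segments in $T'$.
\end{lemma}

\begin{proof}
Root $T'$ arbitrarily, and select an overloaded segment whose top vertex is as deep as possible. Every overloaded segment meeting it contains that vertex. Remove from consideration all segments containing the vertex, and repeat. This produces $k\ge0$ disjoint overloaded segments, and a set $Z_0$ of $k$ vertices meeting every overloaded segment.

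We show that after discarding at most $5k$ pairs from $\calp$, the others have disjoint paths in $T'$. Since every conflict must lose a pair, this gives $\mu\le5k$.

Let $Z$ consist of $Z_0$ and the vertices that have degree 3 in the subtree spanned by $Z_0$, so $|Z|\le2k$. Each component $K$ of $T'-Z$ is a segment. Otherwise it would have three neighbors in $Z$, and their median would lie in $K$ and have degree 3 in that subtree. No segment contained in $K$ is overloaded. At most $|Z|$ components have two boundary edges, since regarding each of them as an edge gives a forest on $Z$.

First discard every pair whose two taxa are not in the same component. These pairs have at most $|\partial K|$ taxa in a component $K$, and their other taxa are leaves belonging to $Z$. As $\sum_K|\partial K|\le\sum_{z\in Z}\deg z$, they have at most $3|Z|$ taxa altogether. So at most $3k$ pairs are discarded.

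Each remaining pair has its path inside one component. For an edge $e$ inside a component $K$, let $I(e)$ be the set of remaining pairs whose paths use $e$. If one side of $e$ in $T'$ is contained in $K$, that side is a segment with one boundary edge, and so $|I(e)|\le1$. Otherwise $|\partial K|=2$, and $e$ lies on the path joining the two boundary edges. Each component of $K-e$ is then a segment, and so $|I(e)|\le2$.

Suppose this path has edges with $|I(e)|=2$, and let $e_1,e_2$ be the first and last of them. Then $I(e_1)\cap I(e_2)\ne\emptyset$. Otherwise $e_1\ne e_2$, and the component $R$ of $K-e_1-e_2$ lying between them would be a segment with $|\calp(R)|\ge4$. Discard one pair in $I(e_1)\cap I(e_2)$. Its path uses every edge from $e_1$ to $e_2$, so no edge of $K$ is now used twice.

This second step discards at most $|Z|\le2k$ pairs in all. The paths that remain are edge-disjoint, and hence vertex-disjoint because $T'$ is binary.
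\end{proof}

We now define the random character. It depends on the binary tree $T$ alone.

\begin{defn}
At each internal vertex of $T$, choose one of the two cyclic orders of its three edges, uniformly and independently. These \emph{rotations} embed $T$ in the plane, and so arrange the taxa in a cyclic order $x_1,\dots,x_n$, with indices taken modulo $n$. Independently, choose $y_1,\dots,y_n\in\{0,1\}$ by fair coin tosses, and set
$$
\chi(x_i)=y_i-y_{i-1},\qquad A=\chi^{-1}(1),\qquad B=\chi^{-1}(-1).
$$
For a set $R$ of vertices, $\chi(R)$ is the sum of $\chi$ over the taxa in $R$. The \emph{deficiency} of a tree $T'$ is the nonnegative integer
$$
D(T')=|A|-\nu_{T'}(A,B).
$$
\end{defn}

\begin{lemma}\label{lem:chi}
For every outcome of the random choices, $\nu_T(A,B)=|A|$. Moreover, if $R_1,\dots,R_k$ are disjoint sets of vertices of a tree $T'$, then $D(T')$ is at least the number of $j$ with $\chi(R_j)>|\partial R_j|$.
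\end{lemma}

\begin{proof}
The taxa on either side of an edge of $T$ form a cyclic interval, on which the sum of $\chi$ telescopes to $0$ or $\pm1$. The two sides have opposite sums. Keep the edges for which these sums are nonzero, directing each away from its side with sum $+1$. The sums over the three branches at an internal vertex add to zero, so the vertex meets either no kept edge, or one entering and one leaving. The kept edges therefore form vertex-disjoint directed paths, one starting at each taxon in $A$, and all ending in $B$.

Now consider any system of disjoint paths from $A$ to $B$ in $T'$. A path starting in $R_j$ either ends in $B\cap R_j$ or uses an edge of $\partial R_j$. Hence at least $\chi(R_j)-|\partial R_j|$ taxa of $A\cap R_j$ start no path. Summing over those $j$ for which this number is positive proves the second claim.
\end{proof}

The events $\chi(R_j)>|\partial R_j|$ are not independent, but each random choice will matter to at most two of the sets. This lets us use the following case of the inequality of \citet{Finner92}. If $f_1,\dots,f_k$ are nonnegative functions of finitely many independent random variables, and at most two of the functions depend on any one variable, then
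\begin{equation}\label{eq:finner}
\EE\prod_jf_j\le\prod_j\bigl(\EE f_j^2\bigr)^{1/2}.
\end{equation}

\begin{prop}\label{prop:moment}
For every binary tree $T'$, \ $\EE\,2^{-D(T')}\le2^{-d(T,T')/C}$.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:conflicts} and \ref{lem:segments}, there are disjoint overloaded segments $R_1,\dots,R_k$ in $T'$ with $k\ge d(T,T')/30$. Put $m_j=|\partial R_j|+1\in\{2,3\}$, and fix a set $\calp_j$ of $m_j$ pairs from $\calp(R_j)$. A pair has only two taxa and the segments are disjoint, so each pair belongs to at most two of the sets $\calp_j$.

Let $F_j$ be the event that the $2m_j$ taxa of $\calp_j$, read in their cyclic order, lie alternately inside and outside $R_j$. Let $G_j$ be the event that $\chi(R_j)\ge m_j$.

\smallskip
\emph{The rotations.} We claim that $\PP(F_j)\ge1/4$, and that $F_j$ depends only on rotations at vertices on the paths of $\calp_j$ in $T$.

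The cyclic order of the $2m_j$ taxa is determined by the rotations at the branching vertices of the subtree of $T$ that they span. If a pair of $\calp_j$ is a cherry of this subtree, then its taxa are consecutive in that order. Changing the rotation at the vertex of the cherry exchanges them and has no other effect on the order. Since the paths of $\calp_j$ are disjoint, there are two cases.

In the first case every pair is a cherry. Alternation then occurs exactly when all the cherries have their taxon from $R_j$ first, or all have it second. This depends only on the rotations at the cherries, and has probability $2^{1-m_j}\ge1/4$.

In the second case $m_j=3$, and one path lies between the other two, which are cherries. All four branching vertices then lie on the paths. Fix the two rotations on the middle path. Its two taxa alternate, and inserting a cherry into an alternating cyclic sequence preserves alternation for exactly one of the two orders of the cherry. So $\PP(F_j)=1/4$, and the claim is proved.

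Because the paths of $\calp$ in $T$ are disjoint, at most two of the events $F_j$ depend on any one rotation.

\smallskip
\emph{The coin tosses.} Fix all the rotations. Then
$$
\chi(R_j)=\sum_iy_i\bigl(\mathbf 1_{R_j}(x_i)-\mathbf 1_{R_j}(x_{i+1})\bigr).
$$
The variable $y_i$ appears only if $R_j$ contains $x_i$ or $x_{i+1}$, so at most two of the events $G_j$ depend on it.

If the taxa in $R_j$ form $\rho$ maximal cyclic intervals, this sum has $\rho$ coefficients $+1$ and $\rho$ coefficients $-1$. It is thus distributed as a sum $H_\rho$ of $\rho$ independent variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Since $H_\rho+\rho$ is binomial with parameters $2\rho$ and $\frac12$, for $m\ge1$ we have
$$
\PP(H_{\rho+1}\ge m)-\PP(H_\rho\ge m)=\tfrac14\bigl(\PP(H_\rho=m-1)-\PP(H_\rho=m)\bigr)\ge0 .
$$
When $F_j$ occurs, $\rho\ge m_j$. The conditional probability of $G_j$ is then at least $\PP(H_{m_j}=m_j)=4^{-m_j}\ge1/64$.

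\smallskip
\emph{Combining the two.} Lemma~\ref{lem:chi} gives $2^{-D(T')}\le\prod_j2^{-\mathbf 1_{G_j}}$. Applying \eqref{eq:finner} to the coin tosses, we get
\begin{align*}
\EE\bigl[2^{-D(T')}\mid\text{rotations}\bigr]
&\le\prod_j\bigl(1-\tfrac34\,\PP(G_j\mid\text{rotations})\bigr)^{1/2}\\
&\le\prod_j\bigl(1-\tfrac3{256}\mathbf 1_{F_j}\bigr)^{1/2}.
\end{align*}
Applying \eqref{eq:finner} again, now to the rotations, gives
$$
\EE\,2^{-D(T')}\le\prod_j\bigl(1-\tfrac3{256}\PP(F_j)\bigr)^{1/2}
\le\bigl(1-\tfrac3{1024}\bigr)^{k/2}\le e^{-d(T,T')/20480}.
$$
Finally, $20480\ln2<15000=C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply \eqref{eq:rank} to the random sets $A$ and $B$. Since $\nu_T(A,B)=|A|$, every outcome satisfies
\begin{equation}\label{eq:def}
\sum_{i=1}^r\kappa^{-D(T_i)}\ge1 .
\end{equation}
Deficiencies are nonnegative and $\kappa\ge2$, so $\sum_i2^{-D(T_i)}\ge1$. Taking expectations and using Proposition~\ref{prop:moment} yields \eqref{eq:sum}.

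Inequality \eqref{eq:def} also shows that in every outcome some $i$ has $\kappa^{D(T_i)}\le r$, and hence $D(T_i)\le\lfloor\log_\kappa r\rfloor$. Summing over the $t$ distinct topologies $T'$ in $\calt$, and taking expectations, we obtain
$$
2^{-\lfloor\log_\kappa r\rfloor}\le\sum_{T'}\EE\,2^{-D(T')}\le t\,2^{-\min_id(T,T_i)/C}.
$$
This is \eqref{eq:radius}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:poly} and \ref{cor:generic}]
The preceding proof used the hypothesis of mimicking only through \eqref{eq:rank}, so it is enough to verify that inequality.

For $A,B\subseteq Y$, restricting a tree to $Y$ does not change $\nu(A,B)$, and refining a tree cannot decrease it. This proves Corollary~\ref{cor:poly}.

For Corollary~\ref{cor:generic}, fix $T\in\cals$ and disjoint sets $A,B$. Some minor of size $\kappa^{\nu_T(A,B)}$ of the flattening is a nonzero polynomial in the weights, root distributions and transition matrices on $\cals$. To see this, give all the weight to $T$ and use Lemma~\ref{lem:rank}. There are finitely many choices of $T,A,B$, so for generic parameters none of these minors vanishes. If the resulting distribution lies in $\calm_\calt$, then \eqref{eq:rank} holds for every $T\in\cals$.
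\end{proof}

\medskip

For the two constructions, let $\Pi$ be the $\kappa\times\kappa$ matrix with all entries $1/\kappa$. The $\kappa$-state Jukes--Cantor transition matrices are
$$
S_\theta=\Pi+\theta(I-\Pi),\qquad0<\theta\le1,
$$
with $\theta=1$ corresponding to an edge of length zero. Write $S=S_{1/2}$.

\begin{lemma}\label{lem:log}
If a real matrix $L$ has row sums 1 and is close enough to $I$, then $LS=\exp(Q)$ for an irreducible rate matrix $Q$.
\end{lemma}

\begin{proof}
The eigenvalues of $S$ are positive, so the principal logarithm is defined, real and continuous on real matrices near $S$. The off-diagonal entries of $\log S=(\ln2)(\Pi-I)$ are positive, and hence so are those of $Q=\log(LS)$. Since $LS$ fixes the column vector of ones, $Q$ has row sums 0.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Consider a vertex with matrix $S_\alpha$ on the edge from its parent, and matrices $S_\beta,S_\gamma$ on the edges to its two children. Given state $x$ at the parent, the children have states $y,z$ with probability
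$$
W_{\alpha,\beta,\gamma}(x;y,z)=\sum_vS_\alpha(x,v)\,S_\beta(v,y)\,S_\gamma(v,z).
$$
We decompose this array in two ways.

First, expand each $S_\theta$ as $\Pi+\theta(I-\Pi)$. The terms with exactly one factor $I-\Pi$ vanish when summed over $v$, so $W_{\alpha,\beta,\gamma}$ is an affine function of $(\alpha\beta,\alpha\gamma,\beta\gamma,\alpha\beta\gamma)$. The identity
$$
\bigl(\tfrac14,\tfrac18,\tfrac18,\tfrac1{16}\bigr)
=\tfrac{25}{32}\bigl(\tfrac15,\tfrac1{10},\tfrac1{50},\tfrac1{50}\bigr)
+\tfrac7{32}\bigl(\tfrac37,\tfrac3{14},\tfrac12,\tfrac3{14}\bigr)
$$
therefore gives
\begin{equation}\label{eq:two}
W_{1/2,\,1/2,\,1/4}=\tfrac{25}{32}\,W_{1,\,1/5,\,1/10}+\tfrac7{32}\,W_{3/7,\,1,\,1/2}.
\end{equation}
In the first term the edge from the parent has length zero, and in the second the edge to the first child does.

Second, let $u_x$ be row $x$ of $S_\alpha$, and put $\Sigma_x=\diag(u_x)-u_x^{\mathsf T}u_x$. This is a covariance matrix with row sums 0, so its positive semidefinite square root has row and column sums 0. If $\xi_{x,k}$ is row $k$ of $\sqrt\kappa\,\Sigma_x^{1/2}$, then
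$$
\diag(u_x)=\frac1\kappa\sum_{k=1}^\kappa(u_x+\xi_{x,k})^{\mathsf T}(u_x+\xi_{x,k}).
$$
Let $L_k$ be the matrix whose row $x$ is $u_x+\xi_{x,k}$. Multiplying by $S^{\mathsf T}$ on the left and $S$ on the right gives
\begin{equation}\label{eq:kappa}
W_{\alpha,\,1/2,\,1/2}(x;y,z)=\frac1\kappa\sum_{k=1}^\kappa(L_kS)(x,y)\,(L_kS)(x,z).
\end{equation}
Each $L_k$ has row sums 1 and tends to $I$ as $\alpha\to1$. Fix $\alpha<1$ so close to 1 that Lemma~\ref{lem:log} applies to every $L_k$. Each term of \eqref{eq:kappa} then comes from continuous-time parameters, with length zero on the edge from the parent.

Let $T$ be the caterpillar tree with leaves $1,\dots,n$ in order, where $n=5(g+h)$. Write $w_i$ for the neighbor of leaf $i$, so that $w_1=w_2$ and $w_{n-1}=w_n$. Root $T$ at $w_2$, with the uniform distribution. Call $i=3,8,\dots,n-2$ the \emph{centers}. For a center $i$, the vertex $w_i$ has parent $w_{i-1}$, first child $w_{i+1}$, and second child $i$. Give its three edges the parameters on the left of \eqref{eq:kappa} at $g$ of the centers, and those on the left of \eqref{eq:two} at the other $h$. Put $S$ on all other edges. This defines a distribution $q\in\calm_T^+$.

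The distribution $q$ is linear in the array $W$ at each center. Substituting \eqref{eq:two} and \eqref{eq:kappa} thus expresses it as a mixture of $\kappa^g2^h$ classes. In each class, at each center $i$, one of the edges $w_{i-1}w_i$ and $w_iw_{i+1}$ has length zero. In the first case we may interchange the positions of leaves $i-1$ and $i$, together with their pendant edges, without changing the distribution of the class. In the second case we may interchange $i$ and $i+1$. Doing so at every center places the classes on $2^h$ distinct caterpillars, with $\kappa^g$ classes on each.

Each of these caterpillars is $g+h$ NNI moves from $T$. At a center $i$ it has the conflict $\{i-2,i-1\}|\{i,i+1\}$ in the first case, and $\{i-1,i\}|\{i+1,i+2\}$ in the second. These $g+h$ conflicts have disjoint legs, so by Lemma~\ref{lem:conflicts} the TBR distance is exactly $g+h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
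Identify the states with the integers modulo $\kappa$, and let $e_a$ be the standard basis vectors. Write $[abcd]=e_a\otimes e_b\otimes e_c\otimes e_d$, and set
$$
E=\sum_a[aaaa],\quad U_{12}=\sum_{a\ne b}[aabb],\quad U_{13}=\sum_{a\ne b}[abab],\quad U_{14}=\sum_{a\ne b}[abba].
$$
For small $\eta>0$ and $1\le k\le\lfloor\kappa/2\rfloor$, let
$$
P_k=c_k\sum_a(e_a+\eta e_{a+k})^{\otimes2}\otimes(e_a-\eta e_{a+k})^{\otimes2},
$$
where $c_k=1/2$ if $k=\kappa/2$, and $c_k=1$ otherwise. With $b=a+k$, the coefficient of $\eta^2$ in the summand is
$$
[aabb]+[bbaa]-[abab]-[baba]-[abba]-[baab].
$$
The coefficients of $\eta$ and $\eta^3$ involve only patterns in which one leaf differs from the other three. As $a$ and $k$ vary, every unordered pair $\{a,b\}$ occurs with total weight 1. Hence
$$
\sum_kP_k=cE+\eta^2(U_{12}-U_{13}-U_{14})+V_1+V_2+V_3+V_4,
$$
where $c=(\kappa-1)(1+\eta^4)/2$, and $V_i$ is a combination, with coefficients $O(\eta)$, of patterns in which leaf $i$ alone differs from the rest. It follows that
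\begin{equation}\label{eq:split}
(c+6)E+\eta^2U_{12}=\sum_kP_k+\sum_{i=1}^4(E-V_i)+(E+\eta^2U_{13})+(E+\eta^2U_{14}).
\end{equation}

Apply the transition matrix $S$ at all four leaves, in every term of \eqref{eq:split}. The left side becomes a positive multiple of a Jukes--Cantor distribution on $12|34$, whose internal edge has positive finite length because $0<\eta^2<1$. In the same way, the last two terms become positive multiples of Jukes--Cantor distributions on $13|24$ and $14|23$.

Before $S$ is applied, each of the other $\lfloor\kappa/2\rfloor+4$ terms has the form
$$
\sum_a\lambda_a\,l_{1,a}\otimes l_{2,a}\otimes l_{3,a}\otimes l_{4,a},
\qquad\lambda_a>0,\quad l_{i,a}=e_a+O(\eta).
$$
By rescaling, we may assume that the entries of each $l_{i,a}$ sum to 1. Let $L_i$ be the matrix with rows $l_{i,a}$. After $S$ is applied, the term is a positive multiple of the distribution on the star tree with root distribution proportional to $(\lambda_a)$ and pendant matrices $L_iS$. For small $\eta$ this belongs to the continuous-time model, by Lemma~\ref{lem:log}.

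Dividing both sides by the sum of their entries gives the required mixture.
\end{proof}

\end{document}
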